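# The Smallest Ground Cost for Scenario Reduction in Convex Two-stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transport-based scenario reduction needs a ground cost between scenarios. Bertsimas and Mundru built one from the regret of using one scenario's optimal decision in another. We ask which ground costs bound the regret of the reduced problem's decision, and whether there is a smallest one. We answer this for costs that are convex and Lipschitz on a compact convex set of $k$ first-stage variables. Among ground costs that work for every first-stage cost vector, the smallest is their one-sided regret maximized over that vector. For a fixed vector, we identify the pointwise minimum of all valid ground costs. It becomes valid when multiplied by $2k+1$, and no factor below $k$ suffices in general. We then show that the maximized regret is the square of a pseudometric, up to an unavoidable logarithmic factor. It is NP-hard to evaluate. Nevertheless, we give an algorithm that selects at most $m$ observed scenarios and certifies a regret within a logarithmic factor, plus an additive tolerance, of the best bound this cost gives for any $m$ scenarios.

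**Key words:** scenario reduction, ground cost, regret, two-stage stochastic optimization, proximal mapping

## 1. Introduction

Planning models are often built from more scenarios than can be solved or inspected. A utility that must fix its capacities before demand is known may hold thousands of demand histories and plan against a few dozen. It then needs to know how much worse its plan is than the one it would have obtained from all the data.

Formally, observations $\xi^1,\dots,\xi^n$ define the sample average approximation (SAA) problem

$$\min_{z\in\mathcal Z}\ \frac1n\sum_{i=1}^n c(z;\xi^i).\tag{1}$$

The main example is a two-stage linear problem with fixed recourse. After dualizing the second stage, its cost is

$$c(z;\xi)=f'z+\max_{\lambda\in\Lambda}\lambda'\big(R\xi-A(\xi)z\big),\tag{2}$$

where $f$ is the first-stage cost vector and $\Lambda$ is the dual polyhedron.

The standard reduction method looks for $m$ scenarios to which the empirical distribution can be transported cheaply. Its outcome depends on the *ground cost*, the charge for moving a unit of probability from $\xi$ to $\zeta$. Bertsimas and Mundru (2023) proposed to charge the loss in decision quality. With $z^*(\xi)$ an optimal decision for scenario $\xi$, they set

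$$d(\xi,\zeta)=c(z^*(\zeta);\xi)-c(z^*(\xi);\xi),\qquad d_S(\xi,\zeta)=\tfrac12\big(d(\xi,\zeta)+d(\zeta,\xi)\big).$$

Transport under $d_S$ defines their problem-dependent divergence.

Their stability result assumes that $d_S$ controls the difference between the two scenario costs at *every* decision. Without some assumption, the divergence can miss the loss entirely. Let $\mathcal Z=[-1,1]$ and $c(z;\xi)=-\xi z$, and replace the uniform distribution on $\{-1,2\}$ by the uniform distribution on $\{-2,1\}$. The divergence is zero, because each scenario can be moved to one with the same optimal decision. Yet the new problem selects $z=-1$, the worst decision for the original one.

Thus the regret between two scenarios can be too small to give a guarantee. Control at every decision, as we shall see, can be much more than is needed. In this paper, we ask where the boundary lies: *what is the smallest ground cost whose transport value bounds the regret of every reduced problem?*

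### 1.1. Contributions

Throughout, $\mathcal Z\subset\mathbb R^k$ is compact and convex, each $c(\cdot;\xi)$ is convex and Lipschitz, and distributions have finite support. We call a ground cost *valid* if its transport value always bounds the regret. We call it *valid at all prices* if it does so for every first-stage cost vector.

1. We show that there is a smallest ground cost valid at all prices. It is $d$ maximized over the first-stage cost vector, and we denote it by $\bar d$ (Theorem 1).

2. For a fixed first-stage cost, we determine the pointwise minimum of all valid ground costs. It is valid after multiplication by $2k+1$, and no factor below $k$ works for all problems (Theorem 2). This gives a necessary and sufficient condition for some multiple of $d_S$ to be valid.

3. We show that $\bar d$ is the square of a pseudometric up to a logarithmic factor, and that the logarithm is necessary (Theorem 3). The pseudometric is the largest disagreement between the optimal decisions of two scenarios under a common quadratic penalty. No smoothness or strong convexity is needed.

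4. We give a randomized algorithm that competes with the best $m$-scenario bound from any ground cost valid at all prices, although $\bar d$ is NP-hard to evaluate (Theorem 4). Let $\Gamma$ be the diameter of $\mathcal Z$ times a Lipschitz constant for differences of observed costs. The algorithm loses a factor $O(\log(\Gamma/\epsilon))$ and an additive $3\epsilon$. For a fixed success probability it takes $O(m^2\log(\Gamma/\epsilon))$ rounds, and it solves no stochastic problem with more than $m$ scenarios.

### 1.2. Related Work

Dupačová et al. (2003) developed transport-based scenario reduction from stability theory. Rujeerapaiboon et al. (2022) gave worst-case bounds and approximation algorithms for norm-based ground costs. Hewitt et al. (2022) clustered scenarios by opportunity cost. Werner et al. (2026) proved that the one-sided cost $d$ selects the best observed scenario when $m=1$.

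The closest work is Peyrousset and Tran (2026). They bound changes in the optimal value for a general ground cost $\kappa$, assuming that $\sup_z[c(z;\xi)-c(z;\zeta)]\le\beta\kappa(\xi,\zeta)$. For symmetric $\kappa$, this forces $2\beta\kappa$ to dominate the oscillation of $c(\cdot;\xi)-c(\cdot;\zeta)$ on $\mathcal Z$. The hypotheses of Dupačová et al. and of Bertsimas and Mundru have the same consequence. Our cost $\bar d$ never exceeds that oscillation. In Section 6.2 it improves the best resulting regret bound from order $1/m$ to order $1/m^2$ on a family of linear problems. Unlike Peyrousset and Tran, we need convexity, and we bound regret rather than optimal values. Henrion and Römisch (2022) compare expected costs directly, which falls outside the class of transport bounds.

Several of our tools are classical. The sufficiency half of Theorem 1 uses the Lagrangian bound from nonanticipativity multipliers (Rockafellar and Wets 1991, Gade et al. 2016). The replacement test in Section 3.2 resembles replace-one stability in learning (Bousquet and Elisseeff 2002). Section 4 uses the proximal parametrization of Minty (1962) and Moreau (1965). The supremum in Lemma 2 is a supremum of the gaps of Fitzpatrick (1988), and a normalized version is the pseudo-distance of Vladimirov (1991). Carlier (2023) gave a proximal lower bound on Fenchel–Young gaps. To our knowledge, these tools have not been used to identify a smallest ground cost or its metric structure.

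Finally, Song and Luedtke (2015) refine scenario partitions using dual information. Wang et al. (2026) refine a scenario distance using decisions from reduced problems, and bound the evaluation error at and near those decisions. Our algorithm shares this iterative pattern, and its sampling step is in the spirit of Arthur and Vassilvitskii (2007). What we add is a guarantee against the best transport bound.

### 1.3. Notation

We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector, $e_a$ for a unit vector, and $\|x\|_M^2=x'Mx$. Scenarios belong to an arbitrary set $\Xi$. The point mass at $\xi$ is $\delta_\xi$, and $\mathbb P_n$ is the empirical distribution. All measures are nonnegative and finitely supported. For $\mathbb P=\sum_ip_i\delta_{\xi^i}$, let

$$c(z;\mathbb P)=\sum_ip_i\,c(z;\xi^i),\qquad v(\mathbb P)=\min_{z\in\mathcal Z}c(z;\mathbb P),$$

and let $\mathcal Z^*(\mathbb P)$ be the set of minimizers. Subgradients are relative to $\mathcal Z$. Thus $u\in\partial c(z;\xi)$ means that $z$ minimizes $c(y;\xi)-u'y$ over $y\in\mathcal Z$.

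### 1.4. Structure of the paper

Section 2 defines validity, and Section 3 identifies the smallest valid ground costs. Section 4 constructs the pseudometric, which Section 5 turns into an algorithm. Section 6 works out examples, and Section 7 concludes.

## 2. Preliminaries

This section fixes the setting and recalls the multipliers of a stochastic problem. The following assumption is in force throughout.

**Assumption 1.** *The set $\mathcal Z\subset\mathbb R^k$ is nonempty, compact and convex. For each $\xi\in\Xi$, the function $c(\cdot;\xi)$ is convex and Lipschitz on $\mathcal Z$.*

On such a set, the cost (2) qualifies whenever it is finite.

### 2.1. Regret and valid ground costs

**Definition 1.** The *regret* of using $\mathbb Q$ in place of $\mathbb P$ is

$$\mathcal R(\mathbb P,\mathbb Q)=\max_{z\in\mathcal Z^*(\mathbb Q)}c(z;\mathbb P)-v(\mathbb P).$$

We take $d(\xi,\zeta)=\mathcal R(\delta_\xi,\delta_\zeta)$, so that ties are resolved in the least favorable way.

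A *ground cost* is a function $\kappa:\Xi\times\Xi\to[0,\infty)$ with $\kappa(\xi,\xi)=0$. For $\mathbb P=\sum_ip_i\delta_{\xi^i}$ and $\mathbb Q=\sum_jq_j\delta_{\zeta^j}$ of equal mass, its transport value is

$$\mathcal T_\kappa(\mathbb P,\mathbb Q)=\min_{\pi\ge0}\Big\{\sum_{i,j}\pi_{ij}\,\kappa(\xi^i,\zeta^j):\ \sum_j\pi_{ij}=p_i,\ \sum_i\pi_{ij}=q_j\Big\}.$$

**Definition 2.** A ground cost $\kappa$ is *valid* if $\mathcal R(\mathbb P,\mathbb Q)\le\mathcal T_\kappa(\mathbb P,\mathbb Q)$ for all probability distributions $\mathbb P,\mathbb Q$. It is *valid at all prices* if it is valid for each cost function $c(z;\xi)-u'z$ with $u\in\mathbb R^k$.

In (2), the price $u$ changes $f$ to $f-u$. By scaling, the inequality in Definition 2 extends to any two measures of equal mass.

The baseline for comparison is the oscillation

$$\omega(\xi,\zeta)=\max_{y,z\in\mathcal Z}\big[c(z;\xi)-c(z;\zeta)-c(y;\xi)+c(y;\zeta)\big].$$

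Replacing $\mathbb Q$ by $\mathbb P$ changes the cost difference between any two decisions by at most $\mathcal T_\omega(\mathbb P,\mathbb Q)$. Since $\omega$ does not depend on the price, it is valid at all prices.

### 2.2. Scenario prices

**Lemma 1.** *Let $\mathbb Q=\sum_jq_j\delta_{\zeta^j}$ with all $q_j>0$. Then $z\in\mathcal Z^*(\mathbb Q)$ if and only if there are $u_j\in\partial c(z;\zeta^j)$ with $\sum_jq_ju_j=0$.*

*Proof.* Sufficiency follows by adding the subgradient inequalities. For necessity, scale $\mathbb Q$ to mass one. Being convex and Lipschitz, each cost extends to a finite convex function on $\mathbb R^k$. The sum rule (Rockafellar 1970, Theorem 23.8) gives subgradients $g_j$ of the extensions at $z$, and a normal vector $\nu$ to $\mathcal Z$ at $z$, with $\sum_jq_jg_j+\nu=0$. Take $u_j=g_j+\nu$. □

The $u_j$ are the multipliers of the nonanticipativity constraints. The same extension shows that $\partial c(z;\xi)$ is nonempty for every $z\in\mathcal Z$.

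## 3. The Smallest Valid Ground Cost

In this section, we first treat all prices together, where the answer is exact. We then fix the price.

### 3.1. Validity at all prices

Denote the regret of decision $z$ in scenario $\xi$ at price $u$ by

$$r(\xi;z,u)=\max_{y\in\mathcal Z}\big[c(z;\xi)-c(y;\xi)-u'(z-y)\big].$$

**Definition 3.** The *priced regret* is

$$\bar d(\xi,\zeta)=\sup\{r(\xi;z,u):\ z\in\mathcal Z,\ u\in\partial c(z;\zeta)\}.$$

Equivalently, $\bar d=\sup_ud_u$, where $d_u$ is the quantity $d$ for the cost $c(z;\xi)-u'z$. If $u\in\partial c(z;\zeta)$, then

$$c(z;\xi)-c(y;\xi)-u'(z-y)\le c(z;\xi)-c(z;\zeta)-c(y;\xi)+c(y;\zeta).\tag{3}$$

Hence $d\le\bar d\le\omega$, and $\bar d$ is a ground cost.

**THEOREM 1.** *A ground cost $\kappa$ is valid at all prices if and only if $\kappa\ge\bar d$.*

*Proof.* Applying validity to point masses at price $u$ gives $\kappa\ge d_u$. This proves necessity.

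For sufficiency, let $z\in\mathcal Z^*(\mathbb Q)$, take $u_j$ from Lemma 1, and let $\pi$ be any transport plan. Since $\sum_{i,j}\pi_{ij}u_j=0$, every $y\in\mathcal Z$ satisfies

$$c(z;\mathbb P)-c(y;\mathbb P)=\sum_{i,j}\pi_{ij}\big[c(z;\xi^i)-c(y;\xi^i)-u_j'(z-y)\big].$$

Therefore

$$c(z;\mathbb P)-v(\mathbb P)\le\sum_{i,j}\pi_{ij}\,r(\xi^i;z,u_j)\le\sum_{i,j}\pi_{ij}\,\bar d(\xi^i,\zeta^j).\tag{4}$$

So $\bar d$ is valid. Subtracting a common linear function from the costs leaves $\bar d$ unchanged, so it is valid at all prices. □

The proof shows why $d$ can fail. It compares two scenarios at price zero, whereas inside a stochastic problem each scenario faces its own multiplier.

**REMARK 1.** The minimality of $\bar d$ does not rest on unfavorable ties. The optimal set of $\zeta$ at price $u$ is the subdifferential at $u$ of the finite convex function $\max_{z \in \mathcal Z}[u'z-c(z;\zeta)]$. It is therefore the closed convex hull of limits of unique optima at nearby prices (Rockafellar 1970, Theorem 25.6). Since $r$ is continuous in $(z,u)$ and convex in $z$, prices with a unique optimum give the same supremum.

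### 3.2. Validity at a fixed price

When the price is fixed, the other scenarios in the distribution take over its role.

**Definition 4.** The *replacement regret* is

$$\tilde d(\xi,\zeta)=\sup_{\mathbb B}\ \mathcal R(\delta_\xi+\mathbb B,\ \delta_\zeta+\mathbb B),$$

where the background $\mathbb B$ ranges over measures on $\Xi$ of arbitrary mass.

**THEOREM 2.**

*(a) For each $(\xi,\zeta)$, the minimum of $\kappa(\xi,\zeta)$ over valid ground costs $\kappa$ is $\tilde d(\xi,\zeta)$.*

*(b) The ground cost $(2k+1)\tilde d$ is valid.*

*(c) For every $k\ge1$ and $0\le C<k$, there is a problem with $k$ first-stage variables for which $C\tilde d$ is not valid.*

*Proof.* (a) Let $\kappa$ be valid. The plan that leaves $\mathbb B$ in place and moves $\xi$ to $\zeta$ costs $\kappa(\xi,\zeta)$. Hence $\kappa\ge\tilde d$, and in particular $\tilde d\le\bar d$.

Now fix an ordered pair $(\xi,\zeta)$. Let $\kappa$ equal $\tilde d$ on this pair and $\omega$ on all others. Consider a plan from $\mathbb P$ to $\mathbb Q$ with mass $t$ on the pair, and write $\mathbb P=t\delta_\xi+\mathbb P'$ and $\mathbb Q=t\delta_\zeta+\mathbb Q'$. Any $z\in\mathcal Z^*(\mathbb Q)$ has regret at most $t\,\tilde d(\xi,\zeta)$ under $t\delta_\xi+\mathbb Q'$. Replacing $\mathbb Q'$ by $\mathbb P'$ adds at most the $\omega$-cost of the rest of the plan. Thus $\kappa$ is valid.

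(b) Fix $z\in\mathcal Z^*(\mathbb Q)$, $y\in\mathcal Z$, and a plan with masses $w_a>0$ on pairs $(\xi^a,\zeta^a)$, $a\in[N]$. We must show that

$$\sum_aw_a\big[c(z;\xi^a)-c(y;\xi^a)\big]\le(2k+1)\sum_aw_a\,\tilde d(\xi^a,\zeta^a).\tag{5}$$

Lemma 1 gives $u_a\in\partial c(z;\zeta^a)$ such that $w$ lies in the cone $\{w\ge0:\sum_aw_au_a=0\}$. This cone is generated by its extreme rays, each of which has at most $k+1$ nonzero coordinates. For every $w$ in the cone, $z$ is optimal for $\sum_aw_a\delta_{\zeta^a}$. Since (5) is linear in $w$, we may assume that $N\le k+1$.

Put $\epsilon_a=w_a\tilde d(\xi^a,\zeta^a)$ and $\phi_a=w_a[c(\cdot;\xi^a)-c(\cdot;\zeta^a)]$. For $s\in[0,1]^N$, define

$$V(s)=v\Big(\sum_aw_a\big[(1-s_a)\delta_{\zeta^a}+s_a\delta_{\xi^a}\big]\Big).$$

As a minimum of affine functions, $V$ is concave. If $s_a=0$ and $x$ attains $V(s)$, Definition 4 gives

$$V(s)+\phi_a(x)\le V(s+e_a)+\epsilon_a.\tag{6}$$

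Using the decision $x$ at $s+e_a/2$, we obtain

$$V(s+e_a/2)\le V(s)+\tfrac12\phi_a(x)\le\tfrac12\big[V(s)+V(s+e_a)+\epsilon_a\big].\tag{7}$$

Now let $a\ne b$ and $s_a=s_b=0$. Apply (7) once in direction $a$ and twice in direction $b$. This gives

$$V\Big(s+\frac{e_a+e_b}2\Big)\le\frac{V(s)+V(s+e_a)+V(s+e_b)+V(s+e_a+e_b)}4+\frac{\epsilon_a+\epsilon_b}2.$$

By concavity, the left side is at least $\frac12[V(s+e_a)+V(s+e_b)]$. Hence

$$V(s+e_a)-V(s)\le V(s+e_b+e_a)-V(s+e_b)+2(\epsilon_a+\epsilon_b).$$

For each $a$, apply this with $b=1,\dots,a-1$ and $s=e_1+\dots+e_{b-1}$. Summing over $a$, the increments telescope:

$$\sum_a\big[V(e_a)-V(0)\big]\le V(e)-V(0)+2(N-1)\sum_a\epsilon_a.$$

Finally, (6) at $s=0$ and $x=z$ yields

$$\sum_aw_ac(z;\xi^a)=V(0)+\sum_a\phi_a(z)\le V(e)+(2N-1)\sum_a\epsilon_a.$$

Since $V(e)\le\sum_aw_ac(y;\xi^a)$ and $2N-1\le2k+1$, this proves (5).

(c) Let $\mathcal Z=\{z\in\mathbb R_+^k:e'z\le1\}$, write $y=1-e'z$, and fix $K>0$. Take the $2k$ scenarios

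$$c(z;\zeta^a)=K(z_a+y/k)+y^2/2,\qquad c(z;\xi^a)=c(z;\zeta^a)-y,\qquad a\in[k].$$

Let $\mathbb P$ be uniform on the $\xi^a$ and $\mathbb Q$ uniform on the $\zeta^a$. Their costs are $K/k+y^2/2-y$ and $K/k+y^2/2$, so $\mathcal R(\mathbb P,\mathbb Q)=1/2$.

To bound $\tilde d(\xi^a,\zeta^a)$, fix a background $\mathbb B$. Let $w_b$ be the mass of $\{\xi^b,\zeta^b\}$ in $\delta_{\zeta^a}+\mathbb B$, and let $W=\sum_bw_b$. Let $t\le W-1$ be the mass that $\mathbb B$ gives to $\{\xi^1,\dots,\xi^k\}$.

For fixed $y$, the problems before and after the replacement have the same minimizers $z$. Up to a common constant, their values are

$$Wy^2/2+(\beta-t)y\quad\text{and}\quad Wy^2/2+(\beta-t-1)y,\qquad\text{where }\beta=K\big(W/k-\min_bw_b\big).$$

If $\beta\ge W$, both are minimized only at $y=0$, and the regret is zero. Otherwise $\min_bw_b>W(1/k-1/K)$, so

$$1\le w_a\le W-(k-1)\min_bw_b\le W(1/k+k/K).$$

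By strong convexity in $y$, the regret is at most $\max_h(h-Wh^2/2)=1/(2W)$. Thus $\tilde d(\xi^a,\zeta^a)\le\frac12(1/k+k/K)$ for every $a$. For large $K$, we get $C\,\mathcal T_{\tilde d}(\mathbb P,\mathbb Q)<1/2$. □

At a fixed price, therefore, a smallest valid ground cost need not exist. One always exists up to a factor of order $k$, and this order is sharp.

### 3.3. Consequences for the problem-dependent divergence

The factor disappears when the scenarios can themselves generate every price.

**PROPOSITION 1.** *Suppose that some scenarios have affine costs on $\mathcal Z$, with gradients that positively span $\mathbb R^k$. Then $\tilde d=\bar d$, and this is the smallest valid ground cost. The hypothesis holds for*

$$c(z;\xi)=f'z+\max_{\lambda\in\Lambda}\lambda'(\xi-Az)$$

*if $\xi$ is unrestricted, $\Lambda$ is a polytope, and $f$ is interior to $A'\Lambda$.*

*Proof.* A background can have cost $-u'z$ plus a constant, for any $u$. Hence $\tilde d\ge\bar d$, and the first claim follows from Theorems 1 and 2(a).

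For the second, let $\lambda$ be a vertex of $\Lambda$, and let $\xi$ be a large multiple of a vector exposing $\lambda$. Since $\mathcal Z$ is bounded, $c(\cdot;\xi)$ is affine on $\mathcal Z$ with gradient $f-A'\lambda$. The convex hull of these gradients has the origin in its interior. □

**COROLLARY 1.** *Some multiple of $d_S$ is valid if and only if $\tilde d\le Kd_S$ for some finite $K\ge0$. If $K$ is the least such constant, the least valid multiple lies in $[K,(2k+1)K]$. Under the hypothesis of Proposition 1, it equals $K$.*

*Proof.* Combine Theorem 2(a), Theorem 2(b) and Proposition 1. □

## 4. A Distance Between Scenarios

The usual guarantees for clustering need a triangle inequality, and $\bar d$ is not even symmetric. In this section, we show that it is nevertheless close to a squared distance.

**Definition 5.** A *probe* is a pair $\theta=(x,M)$, with $x\in\mathbb R^k$ and $M$ symmetric positive definite. Let

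$$z_\theta(\xi)=\arg\min_{z\in\mathcal Z}\Big\{c(z;\xi)+\tfrac12\|z-x\|_M^2\Big\}.$$

The *proximal distance* is

$$\rho(\xi,\zeta)=\sup_{\theta=(x,M)}\|z_\theta(\xi)-z_\theta(\zeta)\|_M.$$

The first lemma shows how to construct probes from subgradients.

**Lemma 2.** *We have*

$$\rho(\xi,\zeta)^2=\sup\big\{(g-u)'(z-y):\ y,z\in\mathcal Z,\ g\in\partial c(y;\xi),\ u\in\partial c(z;\zeta)\big\}.$$

*If such a quadruple has $\gamma=(g-u)'(z-y)>0$, then*

$$M=\frac{(g-u)(g-u)'}{\gamma}+I-\frac{(z-y)(z-y)'}{\|z-y\|_2^2},\qquad x=z+M^{-1}u\tag{8}$$

*defines a probe with $\|z_\theta(\xi)-z_\theta(\zeta)\|_M^2=\gamma$.*

*Proof.* The optimality condition says that $y=z_\theta(\xi)$ if and only if $M(x-y)\in\partial c(y;\xi)$. Given a probe, take $y=z_\theta(\xi)$, $z=z_\theta(\zeta)$, $g=M(x-y)$ and $u=M(x-z)$. Then $(g-u)'(z-y)=\|z-y\|_M^2$. This proves one inequality.

Conversely, the matrix in (8) is a positive semidefinite rank-one matrix plus an orthogonal projection. A vector in its kernel is parallel to $z-y$ and orthogonal to $g-u$. It is therefore zero, since $\gamma>0$. Moreover $M(z-y)=g-u$, so $M(x-z)=u$ and $M(x-y)=g$. Thus $z=z_\theta(\zeta)$, $y=z_\theta(\xi)$ and $\|z-y\|_M^2=\gamma$. □

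The second lemma finds such a quadruple by a line search whenever a regret is large. For a pair $\xi,\zeta$, let $\Gamma=L\cdot\operatorname{diam}\mathcal Z$, where $L$ is a Lipschitz constant of $c(\cdot;\xi)-c(\cdot;\zeta)$.

**Lemma 3.** *Let $u\in\partial c(z;\zeta)$, and let $S\ge0$ be an integer. Let $y_0$ minimize $c(y;\xi)-u'y$ over $\mathcal Z$, and put $g_0=u$. For $s\in[S]$, set $y_s=z+2^{-s}(y_0-z)$ and choose any $g_s\in\partial c(y_s;\xi)$. Then*

$$\gamma=\max_{0\le s\le S}(g_s-u)'(z-y_s)$$

*satisfies $0\le\gamma\le\rho(\xi,\zeta)^2$ and $r(\xi;z,u)\le S\gamma+2^{-S}\Gamma$.*

*Proof.* The term $s=0$ vanishes, and Lemma 2 bounds every term by $\rho(\xi,\zeta)^2$.

Let $\varphi(y)=c(y;\xi)-u'y$. Since $y_s-y_{s-1}=z-y_s$, convexity gives

$$\varphi(y_s)-\varphi(y_{s-1})\le(g_s-u)'(z-y_s)\le\gamma.$$

By (3), $\varphi(z)-\varphi(y_S)\le L\|z-y_S\|_2\le2^{-S}\Gamma$. Adding these inequalities bounds $\varphi(z)-\varphi(y_0)=r(\xi;z,u)$. □

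**THEOREM 3.**

*(a) The function $\rho$ is a pseudometric on $\Xi$. It vanishes exactly when the two costs differ by a constant on $\mathcal Z$.*

*(b) For each pair of scenarios and each integer $S\ge0$,*

$$\rho^2\le\bar d\le S\rho^2+2^{-S}\Gamma.$$

*In particular, $\bar d\le\rho^2\big(2+\log_2(\Gamma/\rho^2)\big)$ when $\rho>0$.*

*(c) For every $\Gamma>0$, there is a problem with $k=1$ and a pair with this value of $\Gamma$ such that $\bar d(\zeta,\xi)\le1$ and $\bar d(\xi,\zeta)\ge\ln(1+\Gamma)$. Hence no symmetric replacement for $\rho^2$ avoids the logarithm.*

*Proof.* We begin with (b). For any quadruple in Lemma 2,

$$(g-u)'(z-y)\le c(z;\xi)-c(y;\xi)-u'(z-y)\le r(\xi;z,u).$$

So $\rho^2\le\bar d\le\omega\le\Gamma$. The upper bound follows from Lemma 3. For the last claim, take $S=\lceil\log_2(\Gamma/\rho^2)\rceil$.

For (a), each probe defines a pseudometric, and their supremum is finite by (b). Costs that differ by a constant have the same proximal mappings. Conversely, the proximal mapping with $M=I$ determines a proper closed convex function up to a constant (Moreau 1965). We apply this to the costs extended by $+\infty$ outside $\mathcal Z$.

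For (c), take $\mathcal Z=[0,1]$, $c(z;\zeta)=0$ and $c(z;\xi)=-\ln(z+1/\Gamma)$. Then $\bar d(\xi,\zeta)\ge r(\xi;0,0)=\ln(1+\Gamma)$. In the other direction, let $u\in\partial c(z;\xi)$ and $y\in\mathcal Z$. Comparison with the directional derivative gives $u(y-z)\le(z-y)/(z+1/\Gamma)\le1$. So $r(\zeta;z,u)\le1$. □

## 5. Optimization Approach

In this section, we compute a reduction that competes with

$$\mathrm{OPT}=\inf\big\{\mathcal T_{\bar d}(\mathbb P_n,\mathbb Q):\ \mathbb Q\text{ is a distribution on at most }m\text{ points of }\Xi\big\}.$$

By Theorem 1, this is the best bound that any ground cost valid at all prices can give with $m$ scenarios, observed or not. Under the hypothesis of Proposition 1, it is the best bound from any valid ground cost.

We cannot simply tabulate the ground cost and then cluster.

**PROPOSITION 2.** *Evaluating $\bar d$ or $\rho^2$ is NP-hard for two-stage linear problems when $k$ is part of the input.*

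*Proof.* Given a graph $([k],E)$, let $\mathcal Z=[-1,1]^k$, $\Xi=\{0,1\}$ and $c(z;\xi)=\xi\sum_{ab\in E}|z_a-z_b|$. This has the form (2), and $\omega(1,0)=\max_zc(z;1)$ is twice the maximum cut.

Let $z$ attain this maximum. Since $c(\cdot;1)$ is sublinear, some $g\in\partial c(0;1)$ has $g'z=c(z;1)$. Lemma 2 with $y=u=0$ gives $\rho(1,0)^2\ge\omega(1,0)$. Hence $\rho^2=\bar d=\omega$ on this pair. □

### 5.1. Probe-generation framework

We maintain a lower estimate $\hat\rho$ of $\rho$ on the observations, which we identify with their indices. When a reduced decision performs badly, Lemmas 2 and 3 supply a probe that separates an observation from its representative. That probe can be applied to *all* observations, so $\hat\rho$ remains a pseudometric.

As a subroutine, we use any $\alpha$-approximation, $\alpha\ge1$, for

$$\min_{J\subseteq[n],\ |J|\le m}\ \frac1n\sum_{i=1}^n\min_{j\in J}\hat\rho(i,j)^2.\tag{9}$$

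This is the metric $k$-means problem with $m$ centers. Every constant $\alpha>9$ is attainable in polynomial time (Ahmadian et al. 2020). Swap-based local search also gives a constant (Gupta and Tangwongsan 2008).

Let $\Gamma$ be a common value of the constant in Lemma 3 for all pairs of observations. Fix $0<\epsilon\le\Gamma/2$, and put $S=\lceil\log_2(\Gamma/\epsilon)\rceil$.

---

**Algorithm 1** Probe generation

Start with $\hat\rho\equiv0$, and perform $T$ rounds of the following steps.

1. Approximate (9), and assign each observation to a nearest center.
2. Draw a representative uniformly from each nonempty cluster. Let $\tau(i)$ be the representative of $i$, and set $\mathbb Q=\frac1n\sum_i\delta_{\xi^{\tau(i)}}$.
3. Compute $z\in\mathcal Z^*(\mathbb Q)$ and multipliers $u_j$ as in Lemma 1.
4. For each $i$, compute $r_i=r(\xi^i;z,u_{\tau(i)})$ and the corresponding number $\gamma_i$ from Lemma 3. Record $(\mathbb Q,z,\bar r)$, where $\bar r=\frac1n\sum_ir_i$.
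5. If some $\gamma_i$ is positive, draw an index $i$ with probability proportional to $\gamma_i$. Form the probe $\theta$ in (8) from the quadruple attaining $\gamma_i$. For all $j,l\in[n]$, set
$$\hat\rho(j,l)\leftarrow\max\big\{\hat\rho(j,l),\ \|z_\theta(\xi^j)-z_\theta(\xi^l)\|_M\big\}.$$

Return the record with the smallest $\bar r$.

---

A round calls the clustering subroutine once, solves one problem with at most $m$ scenarios, and solves at most $2n$ single-scenario problems. It also makes $O(nS)$ cost or subgradient evaluations. For (2) with polyhedral $\mathcal Z$, all these scenario problems are linear or convex quadratic programs.

### 5.2. Performance Bound

**THEOREM 4.** *Let $0<\eta<1$ and $T\ge8m^2S+32\ln(1/\eta)$. The output of Algorithm 1 always satisfies $c(z;\mathbb P_n)-v(\mathbb P_n)\le\bar r$. With probability at least $1-\eta$,*

$$\bar r\le C\,\alpha\,S\cdot\mathrm{OPT}+3\epsilon,$$

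*where $C$ is an absolute constant. One may take $C=2304$.*

*Proof.* The first claim is (4). For the second, note that $\hat\rho$ never decreases, and that $\hat\rho\le\rho\le\sqrt\Gamma$ throughout.

*A reference clustering.* Let $\Phi$ be the optimal value of (9) with $\rho$ in place of $\hat\rho$. For any $\mathbb Q$ supported on $\zeta^1,\dots,\zeta^m$, Theorem 3 gives

$$\frac1n\sum_i\min_j\rho(\xi^i,\zeta^j)^2\le\mathcal T_{\bar d}(\mathbb P_n,\mathbb Q).$$

Moving each $\zeta^j$ to its nearest observation at most doubles its distance to any observation. Hence

$$\Phi\le4\,\mathrm{OPT}.\tag{10}$$

Fix centers attaining $\Phi$, and call them reference centers. Let $o(i)$ be a reference center nearest to $i$, and put $b_i=\rho(i,o(i))$.

*One round.* Condition on the history through Step 1. Let $a_i$ be the $\hat\rho$-distance from $i$ to its current center, so that $\frac1n\sum_ia_i^2\le\alpha\Phi$. Define

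$$h_i=\hat\rho(i,\tau(i))+b_i+b_{\tau(i)}\le a_i+a_{\tau(i)}+b_i+b_{\tau(i)}.$$

If $i$ is uniform on $[n]$, then so is $\tau(i)$. Minkowski's inequality therefore gives

$$\mathbb E\,\frac1n\sum_ih_i^2\le\big(2\sqrt{\alpha\Phi}+2\sqrt\Phi\big)^2\le16\alpha\Phi.$$

By Markov's inequality, with probability at least $1/2$,

$$\frac1n\sum_ih_i^2\le32\alpha\Phi.\tag{11}$$

Put $H=288\alpha\Phi+\epsilon/S$. Call the round *successful* if $\frac1n\sum_i\gamma_i\le2H$. In that case, Lemma 3 and (10) give

$$\bar r\le2SH+\epsilon\le2304\,\alpha S\cdot\mathrm{OPT}+3\epsilon.$$

Call an index *informative* if $\gamma_i>\max\{9h_i^2,\epsilon/S\}$. Under (11), the other indices contribute at most $H$ to $\frac1n\sum_i\gamma_i$. So if (11) holds and the round is not successful, Step 5 draws an informative index with probability at least $1/2$. Whatever the history, a round is therefore successful or draws an informative index with probability at least $1/4$.

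*Informative draws are few.* Suppose that an informative $i$ is drawn. Let $o=o(i)$ and $o'=o(\tau(i))$. Before the update,

$$\hat\rho(o,o')\le h_i<\tfrac13\sqrt{\gamma_i}.$$

After the update, $\hat\rho(i,\tau(i))\ge\sqrt{\gamma_i}$ by Lemma 2, and so

$$\hat\rho(o,o')\ge\sqrt{\gamma_i}-b_i-b_{\tau(i)}>\tfrac23\sqrt{\gamma_i}.$$

Thus $o\ne o'$, and $\hat\rho(o,o')^2$ at least quadruples and ends above $4\epsilon/(9S)$. It never exceeds $\Gamma\le2^S\epsilon$. If this happens $t$ times to one pair, then

$$4^{t-1}<\tfrac94S\,2^S\le\tfrac98\,4^S,$$

so $t\le S+1\le2S$. There are at most $m(m-1)/2$ pairs of reference centers. Hence fewer than $m^2S$ informative indices are drawn in total.

*Conclusion.* The number of rounds that are successful or draw an informative index stochastically dominates a binomial variable with parameters $T$ and $1/4$. By the Chernoff bound, it exceeds $T/8\ge m^2S$ with probability at least $1-\exp(-T/32)\ge1-\eta$. One of those rounds is then successful. □

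The number of rounds depends on the sample size and on the dimensions only through $\Gamma$.

**REMARK 2.** A deterministic variant has a smaller constant but takes more rounds. Use the centers themselves as representatives. In Step 5, choose $i$ maximizing $\gamma_i-2\hat\rho(i,\tau(i))^2$, and stop if this maximum is at most $\epsilon/S$. On stopping, Lemma 3 and (10) give

$$\bar r\le8\alpha S\cdot\mathrm{OPT}+2\epsilon.$$

Every other round raises some entry of $\hat\rho^2$ above twice its old value plus $\epsilon/S$. This happens fewer than $2S$ times per pair, so there are at most $n^2S$ rounds.

## 6. Examples

In this section, we compare the ground costs on three families where they can be estimated by hand. The first two use the following bound.

**PROPOSITION 3.** *Let $c(z;\xi)=f'z+\ell(\xi-Az)$, with $\ell$ finite and convex, and put $h=\xi-\zeta$. Then*

$$\bar d(\xi,\zeta)\le\sup_{x,\ \lambda\in\partial\ell(x)}\big[\ell(x+h)-\ell(x)-\lambda'h\big].$$

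*Proof.* Let $u\in\partial c(z;\zeta)$ and $x=\zeta-Az$. Then $u=f-A'\lambda+\nu$, with $\lambda\in\partial\ell(x)$ and $\nu$ normal to $\mathcal Z$ at $z$. For $y\in\mathcal Z$, the subgradient inequality and $\nu'(y-z)\le0$ give

$$c(y;\xi)\ge f'z+\ell(x)+\lambda'h+u'(y-z).$$

Substitute this in the definition of $r(\xi;z,u)$. □

### 6.1. The newsvendor problem

Let $\mathcal Z=\Xi=[0,1]$ and $c(z;\xi)=a(z-\xi)_++b(\xi-z)_+$, with $a,b>0$. Proposition 3 gives $\bar d\le(a+b)|h|$. Equality is attained at $z=\zeta$, with $u=a$ if $h>0$ and $u=-b$ if $h<0$.

The scenarios $0$ and $1$ have affine costs with slopes $a$ and $-b$, so Proposition 1 applies. The smallest valid ground cost is therefore

$$\bar d(\xi,\zeta)=(a+b)|\xi-\zeta|=2d_S(\xi,\zeta).$$

Here the symmetrized cost of Bertsimas and Mundru is exactly right, up to normalization.

### 6.2. Piecewise linear recourse

Let $\mathcal Z=\Xi=[0,1]$ and $c(z;\xi)=\ell(\xi-z)$. Here $\ell$ interpolates $t^2/2$ linearly at the multiples of $1/K$, for a positive integer $K$. This is a two-stage linear problem, with

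$$d_S=\ell(h)\ge\max\{h^2/2,\ |h|/(2K)\}.$$

Every subgradient of $\ell$ at $t$ is within $1/(2K)$ of $t$. Proposition 3 therefore gives

$$\bar d\le h^2/2+|h|/K\le3d_S.$$

On the other hand, the slope of $\ell$ rises by exactly one over each unit interval. Comparing $z=0$ with $z=1$ gives $\omega\ge|h|$, and $|h|=2Kd_S$ when $|h|\le1/K$. Thus $3d_S$ is valid for every $K$, whereas an argument through $\omega$ needs a multiple of at least $2K$.

The rates also differ. Rounding to the midpoints of $m$ equal intervals gives $\mathrm{OPT}\le5/(8m^2)$ for every data set when $K\ge m$. Now take the $2m$ observations $i/(2m)$. Any $m$ scenarios leave at least half of them at distance $1/(4m)$ or more, so every reduction has $\mathcal T_\omega\ge1/(8m)$.

### 6.3. Linear objectives

Let $c(z;\xi)=-\xi'z$ and $\Xi=\mathbb R^k$. At the price $u=-\zeta$, every decision is optimal for $\zeta$. Hence

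$$\bar d(\xi,\zeta)=\omega(\xi,\zeta)=\max_{y,z\in\mathcal Z}(\xi-\zeta)'(y-z).$$

By Proposition 1, no smaller ground cost is valid. Since $d_S(\xi,2\xi)=0$, no multiple of $d_S$ is valid unless $\mathcal Z$ is a single point.

### 6.4. Observations and Discussion

1. A multiple of $d_S$ can be exactly optimal, or can be far better than the oscillation bound. It can also happen that no multiple is valid. Corollary 1 decides when a valid multiple exists.

2. Inequality (4) certifies the output of any clustering-based reduction. It needs the multipliers of the reduced problem and one single-scenario solve per observation.

3. Our optimality statements concern transport bounds, and the actual regret can be smaller. For example, Lemma 1 and Carathéodory's theorem show that $k+1$ freely reweighted observations keep a known solution of (1) optimal.

4. We have not optimized the constant in Theorem 4 or tested Algorithm 1 numerically. Integer decisions are in general outside Assumption 1.

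## 7. Conclusion

For convex Lipschitz costs on a compact convex set, we determined how large a ground cost must be to bound decision regret. If the bound is to hold at all prices, the answer is the regret between scenarios maximized over the first-stage cost. At a fixed price, it is the regret of a single replacement against the worst background, up to a factor whose worst-case order is the number of first-stage variables. The maximized regret is a squared pseudometric up to a logarithmic factor. This structure allows an algorithm to compete with its best transport bound without ever evaluating it.

## References

Ahmadian S, Norouzi-Fard A, Svensson O, Ward J (2020) Better guarantees for k-means and Euclidean k-median by primal-dual algorithms. *SIAM Journal on Computing* 49(4).

Arthur D, Vassilvitskii S (2007) k-means++: The advantages of careful seeding. *Proceedings of the 18th ACM-SIAM Symposium on Discrete Algorithms*, 1027–1035.

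Bertsimas D, Mundru N (2023) Optimization-based scenario reduction for data-driven two-stage stochastic optimization. *Operations Research* 71(4):1343–1361.

Bousquet O, Elisseeff A (2002) Stability and generalization. *Journal of Machine Learning Research* 2:499–526.

Carlier G (2023) Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM Journal on Optimization* 33(3):1463–1472.

Dupačová J, Gröwe-Kuska N, Römisch W (2003) Scenario reduction in stochastic programming. *Mathematical Programming* 95(3):493–511.

Fitzpatrick S (1988) Representing monotone operators by convex functions. *Proceedings of the Centre for Mathematical Analysis, Australian National University* 20:59–65.

Gade D, Hackebeil G, Ryan SM, Watson JP, Wets RJB, Woodruff DL (2016) Obtaining lower bounds from the progressive hedging algorithm for stochastic mixed-integer programs. *Mathematical Programming* 157(1):47–67.

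Gupta A, Tangwongsan K (2008) Simpler analyses of local search algorithms for facility location. *arXiv:0809.2554*.

Henrion R, Römisch W (2022) Problem-based optimal scenario generation and reduction in stochastic programming. *Mathematical Programming* 191:183–205.

Hewitt M, Ortmann J, Rei W (2022) Decision-based scenario clustering for decision-making under uncertainty. *Annals of Operations Research* 315:747–771.

Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29(3):341–346.

Moreau JJ (1965) Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* 93:273–299.

Peyrousset N, Tran B (2026) Stability of two-stage stochastic programs under problem-dependent costs. *arXiv:2603.08087*.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

Rockafellar RT, Wets RJB (1991) Scenarios and policy aggregation in optimization under uncertainty. *Mathematics of Operations Research* 16(1):119–147.

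Rujeerapaiboon N, Schindler K, Kuhn D, Wiesemann W (2022) Scenario reduction revisited: Fundamental limits and guarantees. *Mathematical Programming* 191:207–242.

Song Y, Luedtke J (2015) An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse. *SIAM Journal on Optimization* 25(3):1344–1367.

Vladimirov AA (1991) Nonstationary dissipative evolution equations in a Hilbert space. *Nonlinear Analysis* 17(6):499–518.

Wang Q, Tang L, Minner S (2026) Iterative decision-based scenario reduction for large-scale two-stage stochastic programs. *arXiv:2612.10713*.

Werner Y, Morales JM, Pineda S, Roald L, Wogrin S (2026) Scenario reduction for two-stage stochastic mixed-integer programs. *arXiv:2607.11593*.
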